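# How Hot Must the Tempering-SAEM Be? Reaching the Global Maximum in Noiseless Independent Factor Analysis with Symmetric Two-Component Sources

Claude

*Autonomous unpublished manuscript*

**Abstract—** The tempering-SAEM algorithm of Allassonnière and Chevallier was designed to escape local maxima of the likelihood, but its guarantees are only local. We ask how high the temperature must be for the algorithm to solve independent factor analysis, and whether this depends on the number $m$ of sources. We answer for the square noiseless model in which each source is an equal mixture of $\mathcal N(\mu,1)$ and $\mathcal N(-\mu,1)$, $\mu$ is known, and the mixing matrix is unconstrained. For large $\mu$, the critical temperature is $(1+o(1))\mu^2$, uniformly in $m\ge2$. At any temperature $T\ge\mu^2+50$, every local maximum of the expected tempered likelihood separates the sources. On a large enough sample, a positive temperature profile starting in this range leads from any initial statistic to a global maximum of the likelihood, with probability tending to one as the profile is slowed down. Conversely, for fixed $\tau_0<1$ and large $\mu$, at least $(2m)^m-2^m m!$ non-separating local maxima persist at every temperature up to $\tau_0\mu^2$. On large samples, profiles that stay below this level fail with high probability from an open set of initial values.

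**Index Terms—** EM-like algorithm, tempering, independent factor analysis, spurious local maxima, global convergence.

## 1 Introduction

The EM algorithm [1] and its stochastic approximation version, the SAEM [2], stop at stationary points of the likelihood that depend on the initialization. A classical remedy is to flatten the problem during the first iterations. Ueda and Nakano [4] did so for the EM, and Lavielle and Moulines [5] for the SAEM. In the tempering-SAEM of Allassonnière and Chevallier [3], the latent variables are drawn from the posterior raised to the power $1/T_k$, where $T_k\to1$. Its convergence theorem, like that of the deterministic counterpart [6], treats all such sequences alike and so cannot say which ones help. The benefit of tempering is supported in [3] by experiments, notably on independent factor analysis (IFA) [11].

Global convergence of the EM is known for special Gaussian mixtures, for instance with two components [7], [8] or, at the population level, in dimension one [9]. In general it fails because of bad local maxima [10]. The IFA model considered here is a structured mixture of $2^m$ Gaussians. We ask at which temperature its bad local maxima disappear, and whether the tempering-SAEM can exploit their disappearance.

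Multimodal sources are known to create spurious solutions in source separation, and kurtosis is known to be more robust to them [12], [13]. Lee, Rokni and Sompolinsky [14] linked the EM to higher-order statistics by expanding a latent variable likelihood at weak signal. Global guarantees exist for cumulant-type criteria that extract one source at a time [15], [16], and there are polynomial-time algorithms of this kind [17]. For the simultaneous problem, Zhai et al. [18] conjectured that $\sum_{ij}Q_{ij}^4$ has no spurious local maximum on the orthogonal group. Boumal [19] and, independently, D. Jin [20] proved it. This is the closest result we know. We borrow from [20] the idea of testing the Hessian along a rank-two direction attached to an extremal entry.

The tempered likelihood is not a polynomial, is not a sum of functions of single entries, and is defined on all invertible matrices. A compactness argument starting from the quartic case would only give an unspecified temperature depending on $m$. We prove that $\mu^2+50$ is enough for every $m$, and that the leading term $\mu^2$ cannot be lowered. We deduce that tempering finds the maximum likelihood estimator from starting points where the SAEM provably fails. To our knowledge, neither the threshold nor this global guarantee was known.

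Section 2 describes the model, studies the landscape at high temperature and proves convergence toward global maxima. Section 3 proves the converse and discusses the scope of the results. Appendix A recalls the external results we use, and Appendix B contains the main estimate.

## 2 Independent Factor Analysis through the Tempering-SAEM

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius product and norm. The letter $P$ denotes a signed permutation matrix.

### 2.1 The Model and the Algorithm

We use the following assumptions.

**(IFA)** The observations $y^{(1)},\dots,y^{(n)}\in\mathbb R^m$ are independent copies of $H_\star(\mu z+g)$. Here $H_\star$ is invertible, $\mu>0$ is known, $z$ is uniform on $\{-1,1\}^m$, and $g\sim\mathcal N(0,I)$ is independent of $z$.

**(SA)** The step sizes are $\gamma_k=\gamma k^{-\alpha}$, with $\gamma\in(0,1]$ and $\alpha\in(1/2,1]$.

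**(TMP)** The temperatures are $T_k=\Theta(k/r)$, where $r>0$ and the profile $\Theta:[0,\infty)\to(0,\infty)$ is continuous with limit $1$ at infinity.

The oscillating scheme of [3] has this form whenever it stays positive, with

$$\Theta(x)=1+\mathsf a^{\,\mathsf c+x}+\mathsf b\,\frac{\sin(\mathsf c+x)}{\mathsf c+x}.\tag{1}$$

The parameter is the unmixing matrix $W=H^{-1}$, and the latent variables are the labels $z^{(t)}$. Let $C_n=\frac1n\sum_t y^{(t)}y^{(t)\top}$, which is almost surely invertible for $n\ge m$. Up to a constant, the normalized complete log-likelihood is $\langle S(z),W\rangle-\psi_n(W)$, where

$$S(z)=\frac\mu n\sum_t z^{(t)}y^{(t)\top},\qquad \psi_n(W)=\tfrac12\operatorname{tr}(WC_nW^\top)-\log|\det W|.$$

Let $\hat W_n(s)$ be a maximizer of $\langle s,\cdot\rangle-\psi_n$, and let $\psi_n^*(s)$ be the maximum. Starting from a matrix $s_0$ and $W_0=\hat W_n(s_0)$, the tempering-SAEM repeats three steps.

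**S-step:** Draw independent signs $z_i^{(t)}$ with means $\tanh\big(\mu(W_{k-1}y^{(t)})_i/T_k\big)$.

**SA-step:** Set $s_k=s_{k-1}+\gamma_k(S(z)-s_{k-1})$.

**M-step:** Set $W_k=\hat W_n(s_k)$.

By von Neumann's trace inequality, the maximizers in the M-step are the matrices

$$U_1\varphi(\Sigma)U_2^\top C_n^{-1/2},\qquad \varphi(\sigma)=\tfrac12\big(\sigma+\sqrt{\sigma^2+4}\big),\tag{2}$$

where $U_1\Sigma U_2^\top$ is any singular value decomposition of $sC_n^{-1/2}$. Note that $\varphi\ge1$ and $\varphi(\sigma)-\sigma=1/\varphi(\sigma)$. For singular $s$, we fix an arbitrary choice. For invertible $s$, the maximizer is unique and analytic in $s$. It is then the gradient of the convex function $\psi_n^*$ and solves $\nabla\psi_n(W)=s$, so $d\hat W_n(s)$ is positive definite.

#### 2.1.1 The Tempered Likelihood

Set

$$A_{T,n}(W)=\frac Tn\sum_{t,i}\log\cosh\frac{\mu(Wy^{(t)})_i}{T},\qquad F_{T,n}=A_{T,n}-\psi_n .$$

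Up to constants, $F_{T,n}$ is the tempered log-likelihood of [4], and $F_{1,n}$ is the observed log-likelihood. With $\mathcal M_{T,n}=\nabla A_{T,n}\circ\hat W_n$, the recursion reads

$$s_k=(1-\gamma_k)s_{k-1}+\gamma_k\big(\mathcal M_{T_k,n}(s_{k-1})+\eta_k\big).\tag{3}$$

Given the sample, the $\eta_k$ are bounded martingale differences with $\mathbb E|\eta_k|^2\le\mu^2m\operatorname{tr}(C_n)/n$. At an invertible $s$,

$$d\mathcal M_{T,n}(s)-\mathrm{id}=\nabla^2F_{T,n}(\hat W_n(s))\,d\hat W_n(s).\tag{4}$$

Dropping the index $n$ means that sample averages are replaced by expectations. We call $W$ *separating* if $WH_\star$ has exactly one nonzero entry in each row and each column.

#### 2.1.2 Normalization

Replacing $y$ by $Ly$, with $L$ invertible, replaces $s$ by $sL^\top$ and $W$ by $WL^{-1}$. In all proofs we may therefore assume that $y$ has the law of the vector $\xi$ with coordinates

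$$\xi_j=az_j+bg_j,\qquad a=\mu/\sqrt{1+\mu^2},\quad b=1/\sqrt{1+\mu^2}.$$

This vector has identity covariance. We also have $F_{T,n}(PW)=F_{T,n}(W)$, and $\mathcal M_{T,n}(Ps)=P\mathcal M_{T,n}(s)$ for invertible $s$.

### 2.2 No Spurious Maximum at High Temperature

**Theorem 2.1.** *Assume (IFA) and $T\ge\mu^2+50$. For every $m$:*

1. *at every non-separating critical point of $F_T$, the Hessian has a positive eigenvalue;*
2. *there are exactly $2^m m!$ separating critical points, and they are the global maximizers of $F_T$.*

*Both statements remain true if the actual sources are $\mu_jz_j+g_j$ with arbitrary $\mu_j>0$, while $F_T$ is still defined with $\mu$.*

We prove the general statement, so that $\xi_j=a_jz_j+b_jg_j$ with $a_j>0$ and $a_j^2+b_j^2=1$. Put $\tau=T/\mu^2$ and $V=\mu W/T$, with rows $v_i$. Up to a constant,

$$F_T=\log|\det V|-T\sum_if(v_i),\qquad f(v)=\frac\tau2|v|^2-\mathbb E\log\cosh\langle v,\xi\rangle .$$

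The source distribution enters the proof of the first statement through the next lemma, which is proved in Appendix B.

**Lemma 2.2.** *Let $\tau\ge1$ and $0<|v|^2\le1/50$. There are numbers $\omega_0,\dots,\omega_m$ and a quadratic form $G$ such that $0<\omega_j\le\omega_0$, with $\omega_j=\omega_0$ when $v_j=0$, and*

$$\partial_jf(v)=\omega_jv_j,\qquad \nabla^2f(v)[x,x]=\sum_{j=1}^m\omega_jx_j^2-G(x).$$

*Moreover, for every $x$ orthogonal to $\nabla f(v)$:*

*(a) $G(x)\ge0$;*

*(b) if $\omega_1=\min_j\omega_j$, $v_1x_1>0$ and $v_jx_j\le0$ for all $j\ge2$, then $G(x)>x_1^2\max_{j\ge2}(\omega_0-\omega_j)$.*

*Proof of Theorem 2.1.* Let $V$ be critical. The $i$-th row of $V^{-\top}$ is then $T\nabla f(v_i)$, so

$$1=T\langle v_i,\nabla f(v_i)\rangle\ge T(\tau-1)|v_i|^2=\tau(T-\mu^2)|v_i|^2\ge50|v_i|^2 .$$

Lemma 2.2 applies to each row and gives numbers $\omega_{i0},\omega_{ij}$ and forms $G_i$. We have $(V^{-\top})_{ij}=T\omega_{ij}V_{ij}$. Hence the matrix

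$$B_{ij}=V_{ij}(V^{-\top})_{ij}=T\omega_{ij}V_{ij}^2$$

is doubly stochastic and has the same zeros as $V$.

Suppose that $V$ is not separating, so that some $B_{ij}$ lies in $(0,1)$. Among these entries, choose one that minimizes $\omega_{ij}/\omega_{i0}$. After relabelling and a change of sign, it is the entry $(1,1)$ and $V_{11}>0$. Every nonzero entry of the first row or column of $B$ lies in $(0,1)$. Therefore

$$\omega_{11}\le\omega_{1j}\ \text{ for all }j,\qquad \frac{\omega_{11}}{\omega_{10}}\le\frac{\omega_{i1}}{\omega_{i0}}\ \text{ whenever }B_{i1}>0.\tag{5}$$

Write $\beta=B_{11}$ and $\Omega=T\omega_{11}$, and let $E$ be the matrix unit at $(1,1)$. Consider the direction

$$X=E-\Omega\,VEV,\qquad\text{that is,}\quad X_{ij}=\delta_{i1}\delta_{j1}-\Omega V_{i1}V_{1j}.$$

The matrix $XV^{-1}=EV^{-1}-\Omega VE$ has zero diagonal. Thus each row $x_i$ of $X$ is orthogonal to $\nabla f(v_i)$. The second derivative of $F_T$ along $X$ is

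$$\mathcal Q=-\operatorname{tr}\big((V^{-1}X)^2\big)-T\sum_{i,j}\omega_{ij}X_{ij}^2+T\sum_iG_i(x_i).$$

Since $V^{-1}X=V^{-1}E-\Omega EV$, the first term equals $2\Omega(1-\beta)$. In the second term, we separate the entry $(1,1)$, the rest of the first row and column, and the remaining entries:

$$T\sum_{i,j}\omega_{ij}X_{ij}^2=\Omega\Big[(1-\beta)^2+2\beta(1-\beta)+\sum_{i,j\ge2}B_{i1}B_{1j}R_{ij}\Big],\qquad R_{ij}=\frac{\omega_{11}\omega_{ij}}{\omega_{i1}\omega_{1j}} .$$

As $\sum_{i,j\ge2}B_{i1}B_{1j}=(1-\beta)^2$, we obtain the identity

$$\mathcal Q=\Omega\sum_{i,j\ge2}B_{i1}B_{1j}(1-R_{ij})+T\sum_iG_i(x_i).\tag{6}$$

If $B_{i1}>0$, then $\omega_{ij}\le\omega_{i0}$ and (5) give $R_{ij}\le\omega_{10}/\omega_{1j}$. Using (5) again, $\omega_{11}(R_{ij}-1)\le\omega_{10}-\omega_{1j}$. By Lemma 2.2(a),

$$\mathcal Q/T\ge G_1(x_1)-(1-\beta)^2\max_{j\ge2}(\omega_{10}-\omega_{1j}).$$

Now $X_{11}=1-\beta>0$, and $V_{1j}X_{1j}=-\Omega V_{11}V_{1j}^2\le0$ for $j\ge2$. Lemma 2.2(b) yields $\mathcal Q>0$, which proves the first statement.

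A separating matrix can be written uniquely as $P\operatorname{diag}(w_j)$ with $w_j>0$. By independence of the sources, it is critical if and only if, for all $j$,

$$1-w_j^{-2}=\frac{\mu}{w_j}\,\mathbb E\big[\xi_j\tanh(\mu w_j\xi_j/T)\big].\tag{7}$$

The left side increases from $-\infty$ to $1$ and the right side decreases to $0$, so there is exactly one root. This gives $2^m m!$ critical points with a common value. Finally, $F_T$ tends to $-\infty$ at infinity and at singular matrices. It therefore attains its maximum, at a point that is separating by the first statement. □

From now on all $\mu_j$ equal $\mu$, and $w(T)$ denotes the root of (7).

### 2.3 Convergence Toward Global Maxima

**Theorem 2.3.** *Assume (IFA), (SA) and (TMP), with $\Theta(0)\ge\mu^2+50$. Almost surely, for all large enough $n$ and every initial statistic $s_0$,*

$$\lim_{r\to\infty}\mathbb P\big(W_k\text{ converges to a global maximizer of }F_{1,n}\ \big|\ y^{(1)},\dots,y^{(n)}\big)=1 .$$

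The profile may oscillate and may go below one. For example, (1) qualifies when $\mathsf a\in(0,1)$, $\mathsf b\in[0,4]$ and $\mathsf c$ is negative enough. No truncation or compactness assumption is needed.

The proof has two parts. The hot phase brings the iterates close to a separating matrix, and no later variation of the temperature pushes them away. We begin with the second part.

#### 2.3.1 Stability under Changes of Temperature

Let $J\subset(0,\infty)$ be a compact interval containing the range of $\Theta$. We call a compact convex set $\mathcal K$ *$\delta$-absorbing* if $\mathcal M_{T,n}(s)\in\mathcal K$ whenever $T\in J$ and $d(s,\mathcal K)\le\delta$.

**Lemma 2.4.** *Let $\mathcal K$ be $\delta$-absorbing. Given the sample and the past up to time $K$, if $s_K\in\mathcal K$, then*

$$\mathbb P\big(\exists k>K:\ d(s_k,\mathcal K)>\delta\big)\le\frac{4\mu^2m\operatorname{tr}C_n}{n\delta^2}\sum_{k>K}\gamma_k^2 .$$

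*Proof.* Let $M_k=\sum_{K<l\le k}\gamma_l\eta_l$. Define $N_K=0$ and $N_k=(1-\gamma_k)N_{k-1}+\gamma_k\eta_k$. Then

$$M_k-N_k=(1-\gamma_k)(M_{k-1}-N_{k-1})+\gamma_kM_{k-1}.$$

Hence $|N_k|\le2\sup_l|M_l|$. For later use, note also that $N_k\to0$ almost surely, because $M_k$ converges. If $\sup_l|M_l|\le\delta/2$, then (3) and convexity give $s_k-N_k\in\mathcal K$ by induction. Doob's inequality concludes. □

**Lemma 2.5.** *There is a compact convex set $\mathcal K$ of invertible matrices such that, for all $T\in J$, $\mathcal M_T(\mathcal K)\subset\operatorname{int}\mathcal K$. The matrix $\nabla A_T(w(T)I)$ belongs to $\mathcal K$ and is the only fixed point of $\mathcal M_T$ there. The Hessian $\nabla^2F_T(w(T)I)$ is invertible.*

*Proof.* The function $h_T(w)=\mu\,\mathbb E[\xi_1\tanh(\mu w\xi_1/T)]$ is increasing and concave on $[0,\infty)$, vanishes at $0$, and is less than $\mu$. Put $\sigma_-=\frac12\min_{T\in J}h_T(1)$. For small $\epsilon>0$, let

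$$\mathcal K=\{s:\ \sigma_-\le s_{ii}\le2\mu,\ \ |s_{ij}|\le\epsilon s_{ii}\text{ for }j\ne i\}.$$

Write $s=\operatorname{diag}(\sigma_i)(I+X)$, where $X$ has zero diagonal, and let $\|X\|$ be its largest entry in absolute value. All remainders below are uniform in $\sigma_i\in[\sigma_-,2\mu]$ and $T\in J$.

*The M-step does not expand $X$ to first order.* With $w_i=\varphi(\sigma_i)$, we have $\hat W(s)=\operatorname{diag}(w_i)(I+Y)+O(\|X\|^2)$, where $Y$ is linear in $X$. Linearizing $s=W-W^{-\top}$ gives

$$(w_i-w_i^{-1})X_{ij}=w_iY_{ij}+w_i^{-1}Y_{ji}.$$

So $Y$ has zero diagonal. Evaluating at an entry where $|Y_{ij}|$ is largest shows that $\|Y\|\le\|X\|$.

*The S-step contracts $Y$.* Put $c_i=\mu w_i/T$. Expanding $\nabla A_T$ gives $\mathcal M_T(s)=\operatorname{diag}(\sigma_i')(I+X')$, with

$$\sigma_i'=h_T(w_i)+O(\|X\|^2),\qquad X'_{ij}=\lambda(c_i)Y_{ij}+O(\|X\|^2),\qquad \lambda(c)=\frac{c\,\mathbb E\operatorname{sech}^2(c\xi_1)}{\mathbb E[\xi_1\tanh(c\xi_1)]}.$$

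We claim that $\lambda(c)<1$ for all $c>0$; this is a form of the usual local stability condition of source separation [21]. The function $\kappa(x)=\mathbb E\operatorname{sech}^2(c(x+bg_1))$ is strictly decreasing on $[0,\infty)$, since $\operatorname{sech}^2$ is a mixture of indicators of centred intervals. Gaussian integration by parts then gives

$$\mathbb E[\xi_1\tanh(c\xi_1)]=ca\int_0^a\kappa(x)\,dx+cb^2\kappa(a)>c\,\kappa(a)=c\,\mathbb E\operatorname{sech}^2(c\xi_1).$$

By compactness, for small $\epsilon$ there is $\lambda_0<1$ such that $\|X'\|\le\lambda_0\|X\|$ and $\sigma_i'\in(\sigma_-,2\mu)$ throughout $\mathcal K$. This proves the inclusion.

A fixed point must have $X=0$ and $\sigma_i=h_T(\varphi(\sigma_i))$, which is (7) for $w_i$. Conversely, $w(T)>1$, so this solution lies in $\mathcal K$. At this point, the differential of $\mathcal M_T$ is block diagonal in the coordinates $(\sigma,X)$. The block in $X$ is a strict contraction. The block in $\sigma$ is multiplication by

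$$h_T'(w_i)\varphi'(\sigma_i)\le\sigma_i\varphi'(\sigma_i)/\varphi(\sigma_i)<1.$$

The Hessian is therefore invertible by (4). □

#### 2.3.2 Convergence to a Stationary Point

The M-step is discontinuous at singular statistics, so the convergence theorem of [3] does not apply directly. Call $s$ *$T$-stationary* if $s=\nabla A_{T,n}(W)$ for some maximizer $W$ of $\langle s,\cdot\rangle-\psi_n$. Such a $W$ is a critical point of $F_{T,n}$.

By Bessel's inequality, the rows of $\nabla A_{T,n}(W)C_n^{-1/2}$ have norm at most $\mu$. By (2), the singular values of $WC_n^{1/2}$ then lie in $[1,1+\mu\sqrt m]$. For large $n$, all these matrices $W$ thus lie in a compact subset of

$$\mathcal W=\{W:\ \text{all singular values of }W\text{ lie in }(1/2,\,2+\mu\sqrt m)\}.$$

**Lemma 2.6.** *Fix $T>0$. Almost surely, for all large $n$, there are finitely many $T$-stationary statistics, and they are all invertible.*

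*Proof.* For $u\in\mathbb R^m$, let $\Xi(u)=(\mu\tanh(\mu u/T)u^\top,\ uu^\top)$, with values in $\mathbb R^{m\times m}\times\mathrm{Sym}_m$. Write $\Xi_n(W,y)=\frac1n\sum_t\Xi(Wy^{(t)})=(N,R)$. Then

$$\nabla A_{T,n}(W)W^\top=N,\qquad\nabla F_{T,n}(W)W^\top=N-R+I .$$

No nonzero linear form $\Lambda$ makes $\Lambda\circ\Xi$ constant. Indeed, its quadratic part would vanish by growth at infinity, and its other coefficients by restriction to the coordinate axes and planes. So $\mathbb E|\nabla(\Lambda\circ\Xi)(W\xi)|^2$ has a positive lower bound over $|\Lambda|=1$ and $W\in\overline{\mathcal W}$. By the uniform law of large numbers, for large $n$ the sample lies in the open set of those $y$ at which $\Xi_n(W,\cdot)$ is a submersion for every $W\in\overline{\mathcal W}$.

By Theorem A.2, for almost every $y$ in this open set, $\Xi_n(\cdot,y)$ is transverse on $\mathcal W$ to $\mathcal Z=\{N-R+I=0\}$ and to each manifold $\mathcal Z\cap\{\operatorname{rank}N=l\}$, $l<m$. The sample has a density, so this holds almost surely.

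Transversality to $\mathcal Z$ means that the critical points in $\mathcal W$ are nondegenerate, hence finitely many in any compact subset. The other manifolds have codimension greater than $m^2=\dim\mathcal W$ and are therefore not met. □

**Lemma 2.7.** *Fix a sample with $C_n$ invertible and assume (SA). If $T_k\to T>0$ and the set $\mathcal L$ of $T$-stationary statistics is finite, then $s_k$ converges almost surely to a point of $\mathcal L$.*

*Proof.* We use a free energy in the spirit of Neal and Hinton [22]. The function $A=A_{T,n}$ has a bounded, positive definite Hessian. By Theorem A.3, its convex conjugate $A^*$ is smooth on the open convex set $\mathcal O=\nabla A(\mathbb R^{m\times m})$.

The sequences $s_k$ and $W_k$ are bounded deterministically, and $\nabla A_{T_{k+1},n}(W_k)-\nabla A(W_k)\to0$. The averaged noise $N_k$ of Lemma 2.4 also tends to zero. By (3), $s_k$ therefore eventually stays in a fixed compact convex subset of $\mathcal O$.

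Let $\Phi=\psi_n^*-A^*$ and $D_k=\nabla A(W_k)-s_k$. The matrix $W_k$ is a subgradient of $\psi_n^*$ at $s_k$. Since $A$ is convex with Lipschitz gradient, $\langle W_k-\nabla A^*(s_k),D_k\rangle\ge c|D_k|^2$ for some $c>0$. For large $k$, this gives

$$\begin{aligned}\Phi(s_{k+1})-\Phi(s_k)&\ge\langle W_k-\nabla A^*(s_k),s_{k+1}-s_k\rangle-O(\gamma_{k+1}^2)\\&\ge\gamma_{k+1}\big(c|D_k|^2-o(1)\big)+\Delta_{k+1},\end{aligned}\tag{8}$$

where the $\Delta_k$ are martingale differences of size $O(\gamma_k)$. Their series converges almost surely. The set of maximizers in the M-step has a closed graph, so $|D_k|$ is bounded away from zero when $s_k$ is outside a given neighbourhood of $\mathcal L$.

The increments of $\Phi(s_k)$ tend to zero. By (8), a nontrivial closed interval disjoint from the finite set $\Phi(\mathcal L)$ is crossed downward only finitely often. Hence $\Phi(s_k)$ converges.

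Suppose that $s_k$ has a limit point outside $\mathcal L$. Since $|s_{k+1}-s_k|=O(\gamma_{k+1})$, each close visit to this point starts a stretch of iterations that stays away from $\mathcal L$ and whose total step size is bounded below. By (8), $\Phi$ gains a fixed amount on every late stretch, which is impossible. So all limit points lie in $\mathcal L$. They form a connected set, hence a single point. □

#### 2.3.3 Proof of Theorem 2.3

Let $T_0=\Theta(0)$, and take $\mathcal K$ from Lemma 2.5. Almost surely, $F_{T,n}\to F_T$ together with two derivatives, and $\mathcal M_{T,n}\to\mathcal M_T$. Both convergences are uniform in $T\in J$ and on compact sets of invertible matrices. For large $n$, Lemma 2.6 applies at $T_0$ and at $1$, and the following facts hold.

**(i)** The sets $P\mathcal K$ are $\delta$-absorbing for a fixed $\delta>0$, by Lemma 2.5 and compactness.

**(ii)** For $T\in\{1,T_0\}$, $F_{T,n}$ has exactly one critical point $W_{T,n}$ in a fixed neighbourhood of $w(T)I$, and $W_{T,n}\to w(T)I$. This follows from the invertibility of the limiting Hessian. In particular, $\nabla A_{T,n}(W_{T,n})\in\operatorname{int}\mathcal K$.

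**(iii)** At every critical point of $F_{T_0,n}$ in $\mathcal W$ other than the $PW_{T_0,n}$, the Hessian has a positive eigenvalue. Otherwise a sequence of exceptions would accumulate at a critical point of $F_{T_0}$ with negative semidefinite Hessian. By Theorem 2.1 this point is some $w(T_0)P$, which contradicts (ii).

**(iv)** The global maximizers of $F_{1,n}$ are the $PW_{1,n}$. Indeed, a global maximizer $W$ exists by coercivity. As $A_{1,n}$ is convex, $W$ also maximizes $\langle\nabla A_{1,n}(W),\cdot\rangle-\psi_n$, so $W\in\mathcal W$. Its limit points as $n\to\infty$ maximize $F_1$. By Gibbs' inequality and Theorem A.4, they are of the form $w(1)P$, and (ii) applies.

**(v)** A $1$-stationary statistic $s$ within distance $\delta$ of $P\mathcal K$ satisfies $\hat W_n(s)=PW_{1,n}$. Indeed, $s\in P\mathcal K$ by (i), and its limit points as $n\to\infty$ are fixed points of $\mathcal M_1$. Lemma 2.5 and (ii) conclude.

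Fix such a sample, and first run the algorithm at the constant temperature $T_0$. By Lemma 2.7, $s_k$ converges to one of finitely many invertible stationary statistics. Suppose that the Hessian at one of them has a positive eigenvalue. Then so does the matrix (4), because $d\hat W_n$ is positive definite.

Near this point, the labels have variances bounded away from zero. So $\langle\eta_k,\Lambda\rangle$ has conditional variance at least $c\operatorname{tr}(\Lambda C_n\Lambda^\top)$, for some $c>0$. As this variable is centred and bounded, the conditional mean of its positive part is bounded away from zero, uniformly over $|\Lambda|=1$. Theorem A.1 excludes convergence to the point. By (ii) and (iii), almost surely $s_k\in\bigcup_PP\mathcal K$ for all large $k$.

Given $\epsilon>0$, choose $K$ so large that $s_K\in\bigcup_PP\mathcal K$ with probability at least $1-\epsilon$, and that the bound of Lemma 2.4 is at most $\epsilon$.

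Now use the temperatures $T_k=\Theta(k/r)$. The statistic $s_K$ is a fixed function of the first $K$ arrays of labels. These take finitely many values, with probabilities that are continuous in $T_1,\dots,T_K$. These temperatures tend to $T_0$ as $r\to\infty$. So for large $r$, $s_K$ belongs to some $P\mathcal K$ with probability at least $1-2\epsilon$.

By Lemma 2.4, with probability at least $1-3\epsilon$ the sequence also stays within distance $\delta$ of that set forever. By Lemma 2.7, it converges to a $1$-stationary statistic. By (v) and (iv), $W_k$ then converges to a global maximizer. □

## 3 Sharpness of the Temperature Threshold

### 3.1 Local Maxima below $\mu^2$

Below the threshold, each row of $W$ can lock onto any source, even one that another row already extracts.

**Theorem 3.1.** *For every $\tau_0\in(0,1)$ there is $\mu_0$ such that the following holds under (IFA), for all $\mu\ge\mu_0$ and all $m\ge2$.*

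1. *For every $T\in(0,\tau_0\mu^2]$, the function $F_T$ has at least $(2m)^m-2^m m!$ non-separating local maximizers.*
2. *There is a nonempty open set of initial statistics $s_0$ such that, under (SA) and (TMP) with $\sup\Theta\le\tau_0\mu^2$, almost surely*

$$\sup_{r>0}\ \mathbb P\big(W_k\text{ converges to a global maximizer of }F_{1,n}\ \big|\ y^{(1)},\dots,y^{(n)}\big)=O(1/n).$$

We may take $\tau_0\mu_0^2\ge1$. The theorem then covers the untempered likelihood and the plain SAEM.

*Proof.* Let $\tau=T/\mu^2\le\tau_0$. The $i$-th row of $\nabla A_T(W)$ is $\mu\,\Gamma(w_i/\mu)$, where $w_i$ is the $i$-th row of $W$ and

$$\Gamma(u)=\mathbb E\big[\xi\tanh(\langle u,\xi\rangle/\tau)\big].$$

Since $\tau_0<1$, we can fix $\sigma\in(0,1)$ and $L_0\in(0,\sigma/\tau_0)$ with $\tanh L_0>\sigma$. Fix $\lambda$ with $1<\lambda<\min(2,\cosh L_0)$, and put $\kappa=\lambda/\cosh L_0<1$. Choose $\epsilon>0$ such that

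$$10\epsilon\le\tanh L_0-\sigma,\qquad38\epsilon\le(1-\kappa)\tanh L_0 .\tag{9}$$

Write $u=(u_1,u_\perp)$, and let $\mathcal C=\{u:\sigma\le u_1\le1,\ |u_\perp|\le\epsilon u_1\}$. We claim that, for $\mu\ge\mu_0(\tau_0)$,

$$d(u,\mathcal C)\le3/\mu\quad\Longrightarrow\quad\Gamma(u)\in\mathcal C.\tag{10}$$

Write $\langle u,\xi\rangle/\tau=L(z_1+\zeta)$, with $L=au_1/\tau$ and $\zeta=(bu_1g_1+\langle u_\perp,\xi_\perp\rangle)/(au_1)$. The variable $\zeta$ is symmetric and independent of $z_1$, and $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. For $\mu$ large, independently of $m$ and $\tau$, we have $L\ge L_0$, $\mathbb E\zeta^2\le\lambda^2\epsilon^2$ and $1-a\le b\le\epsilon$.

For $|x|\le1/2$, the derivative of $\tanh(L(1+x))$ is at most $L\operatorname{sech}^2(L/2)\le1$. Hence $|\tanh(L(1+x))-\tanh L|\le4|x|$ for all real $x$, and

$$1\ge\Gamma_1(u)\ge a\,\mathbb E\tanh(L(1+\zeta))-b\ge\tanh L-10\epsilon .$$

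Averaging over $z_1$ gives $\Gamma_\perp(u)=\mathbb E[\xi_\perp\Psi(\zeta)]$, where

$$\Psi(x)=\frac{\sinh2Lx}{\cosh2L+\cosh2Lx},\qquad|\Psi(x)|\le|x|\frac{\tanh L}{\cosh L}+4x^2 .$$

This bound follows from the convexity of $\sinh$ on $[0,\infty)$ when $|x|\le1/2$, and from $|\Psi|\le1$ otherwise. By Bessel's inequality,

$$|\Gamma_\perp(u)|\le\big(\mathbb E\Psi(\zeta)^2\big)^{1/2}\le\epsilon(\kappa\tanh L+28\epsilon).$$

Together with (9), these bounds prove (10).

By symmetry, (10) holds for the copy of $\mathcal C$ around each of the $2m$ coordinate half-axes. Assign one copy $\mathcal C_i$ to each row $i$. Let $\mathcal K_\rho$ be the compact convex set of matrices whose $i$-th row is within distance $\rho$ of $\mu\mathcal C_i$ for every $i$. Then (10) gives $\nabla A_T(\mathcal K_3)\subset\mathcal K_0$.

For $\mu_0$ large, in each row of a matrix of $\mathcal K_3$, the assigned coordinate has the assigned sign and is strictly the largest in absolute value. The $(2m)^m$ assignments thus give disjoint sets $\mathcal K_3$. All but $2^m m!$ of them send two rows to the same source, and then $\mathcal K_3$ contains no separating matrix. Fix such an assignment.

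*First statement.* Let $W$ maximize $F_T$ on $\mathcal K_3$, and let $W'=\hat W(\nabla A_T(W))$. By (2), $\hat W(s)-s$ has operator norm at most one. So $W'\in\mathcal K_1\subset\operatorname{int}\mathcal K_3$. Convexity of $A_T$ gives $F_T(W')\ge F_T(W)$. Hence $W'$ is a local maximizer.

*Second statement.* Take $J\subset(0,\tau_0\mu^2]$. For large $n$, (2) and $C_n\to I$ give $\hat W_n(\mathcal K_{3/2})\subset\mathcal K_3$. The uniform law of large numbers gives $\nabla A_{T,n}(\mathcal K_3)\subset\mathcal K_1$ for all $T\in J$. So $\mathcal K_1$ is $\frac12$-absorbing.

Let $s_0\in\operatorname{int}\mathcal K_1$. By Lemma 2.4 with $K=0$, all the $W_k$ lie in $\mathcal K_3$ with probability $1-O(1/n)$, uniformly in $r$. The argument for (iv) in Section 2.3.3 does not use $T_0$. It shows that the global maximizers of $F_{1,n}$ approach the separating matrices $w(1)P$. For large $n$, they are therefore outside $\mathcal K_3$. □

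### 3.2 Discussion and Perspective

The value $\mu^2$ has a simple meaning. The tempered source density is proportional to $e^{-u^2/2}\cosh^T(\mu u/T)$, and it is log-concave exactly when $T\ge\mu^2$. Critical temperatures of this kind are familiar in annealed clustering [24]. Theorems 2.1 and 3.1 show that this one-dimensional transition governs, to leading order, the whole landscape in $m^2$ variables.

The results also clarify the roles of the two terms in (1). In this model, the oscillations do not prevent success after a slow, hot start, but they cannot replace one. If the exponential term is dropped, as in the experiments of [3], positivity of the profile forces $\Theta<9$. To see this, compare $x$ with $x+\pi$ when $\mathsf c+x\ge\pi$; otherwise bound $\mathsf b$ by testing $\mathsf c+x=3\pi/2$ and $5\pi/2$. Theorem 3.1 then applies to all such profiles once $\mu$ is large.

Only the temperature is uniform in $m$. We give no bound on the sample size or on the slowing factor $r$ in Theorem 2.3, so we make no claim about running time. The constant $50$ is not optimized, and the exact threshold at finite $\mu$ remains open. The IFA model of [3] also has sensor noise and learned source parameters, which our proofs do not cover.

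## Appendix A: Recalled Results

**Theorem A.1** (Pemantle [25, Theorem 1], local form). *Let $s_k=s_{k-1}+\gamma_k(h(s_{k-1})+\eta_k)$, with step sizes as in (SA) and martingale differences $\eta_k$. Let $h$ be smooth near a zero $p$, and let $dh(p)$ have an eigenvalue with positive real part. Suppose that there are $c,C>0$ such that, whenever $s_{k-1}$ is near $p$, we have $|\eta_k|\le C$ and $\mathbb E[\langle\eta_k,\Lambda\rangle^+\mid\mathcal F_{k-1}]\ge c$ for all unit vectors $\Lambda$. Then $\mathbb P(s_k\to p)=0$.*

**Theorem A.2** (Parametric transversality [26, Chapter 2]). *If a smooth map $(W,y)\mapsto\Xi(W,y)$ is transverse to a submanifold $\mathcal Z$, then $\Xi(\cdot,y)$ is transverse to $\mathcal Z$ for almost every $y$.*

**Theorem A.3** ([27, Theorem 26.5] and the inverse function theorem). *If $A$ is smooth on a Euclidean space and has a positive definite Hessian, then $\nabla A$ is a diffeomorphism onto the open convex set $\operatorname{int}\operatorname{dom}A^*$, with inverse $\nabla A^*$.*

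**Theorem A.4** (Comon [23]). *Let $\xi$ have independent non-Gaussian coordinates with finite nonzero variances. If $W$ is invertible and $W\xi$ has independent coordinates, then $W$ is the product of a permutation matrix and a diagonal matrix.*

## Appendix B: Proof of Lemma 2.2

### B.1 A Fourier Representation

The function $\operatorname{sech}^2$ is the characteristic function of the probability measure $\nu$ with density $t/(2\sinh(\pi t/2))$. Its Taylor series gives

$$\int t^2d\nu=2,\qquad\int t^4d\nu=16,\qquad\int t^6d\nu=272.$$

Integrating twice, $\log\cosh u=\int(1-\cos tu)t^{-2}d\nu(t)$. Let $\Pi(s)=\prod_je^{-b_j^2s_j^2/2}\cos(a_js_j)$ be the characteristic function of $\xi$. Then

$$f(v)=\frac\tau2|v|^2+\int(\Pi(tv)-1)\,t^{-2}d\nu(t).$$

Introduce the commuting operators $\mathcal D_j=-s_j^{-1}\partial_j$ and $\mathcal E_j=\mathcal D_j-1$, which preserve smooth functions that are even in each variable. Below, $\Pi$ and its images under these operators are evaluated at $s=tv$. With $u_j=v_jx_j$, differentiation gives the formulas of the lemma, where

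$$\omega_j=\tau-\int\mathcal D_j\Pi\,d\nu,\qquad G(x)=-\int t^2\Big(\sum_ju_j\mathcal D_j\Big)^2\Pi\,d\nu .$$

We set $\omega_0=\tau-\int\Pi\,d\nu$ and $d_j=\omega_0-\omega_j=\int\mathcal E_j\Pi\,d\nu$. We also write $\rho=|v|^2\le1/50$, $p_j=v_j^2$ and $q_j=a_j^4p_j$.

### B.2 Estimates Independent of the Dimension

The functions $c_1(s)=\sin s/s$ and $c_2(s)=3(\sin s-s\cos s)/s^3$ are the characteristic functions of the densities $\frac12$ and $\frac34(1-x^2)$ on $[-1,1]$. These laws have variances $1/3$ and $1/5$. In one variable,

$$\mathcal E\cos=\tfrac13s^2c_2,\qquad-\mathcal E^2\cos=c_1-\tfrac13c_2+\tfrac13s^2c_2 .$$

Moreover, since $a^2+b^2=1$,

$$\mathcal E\big[e^{-b^2s^2/2}h(as)\big]=a^2e^{-b^2s^2/2}(\mathcal Eh)(as).$$

Let $\Pi_j^{(1)}$ and $\Pi_j^{(2)}$ be obtained from $\Pi(tv)$ by replacing the $j$-th cosine with $c_1$ and $c_2$. As functions of $t$, they are characteristic functions of symmetric laws, with variances $\rho-\frac23a_j^2p_j$ and at most $\rho$ respectively. The characteristic function of a symmetric law of variance $\rho'$ lies in $[-1,1]$ and is at least $1-\rho't^2/2$. Therefore

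$$\mathcal E_j\Pi=\tfrac13q_jt^2\,\Pi_j^{(2)},\qquad|\mathcal E_j\mathcal E_l\Pi|\le\tfrac19q_jq_lt^4\quad(j\ne l),$$

$$-\mathcal E_j^2\Pi=a_j^4\Big(\Pi_j^{(1)}-\tfrac13\Pi_j^{(2)}+\tfrac13a_j^2p_jt^2\,\Pi_j^{(2)}\Big)\ge a_j^4\Big(\tfrac23-\tfrac12\rho t^2\Big).$$

Integrating the first relation and using $1-4\rho\ge0.92$, we get

$$0.92\cdot\tfrac23q_j\le d_j\le\tfrac23q_j .\tag{11}$$

The Fourier representation also gives $\tanh^2u\ge u^2-\frac23u^4$. Since $\mathbb E\langle v,\xi\rangle^4\le3\rho^2$,

$$\omega_0=\tau-1+\mathbb E\tanh^2\langle v,\xi\rangle\ge\rho-2\rho^2\ge0.96\rho.\tag{12}$$

Hence $0<\omega_j\le\omega_0$, and $\omega_j=\omega_0$ when $v_j=0$.

Put

$$L=\sum_ju_j,\qquad Q=\sum_jq_j|u_j|,\qquad N=\sum_ja_j^4u_j^2 .$$

Expand the square of $\sum_ju_j\mathcal D_j=L+\sum_ju_j\mathcal E_j$, apply the bounds above and integrate against $t^2d\nu$. Since $\frac43-8\rho\ge1.17$, we obtain

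$$G(x)\ge1.17N-2L^2-\tfrac{32}3|L|Q-\tfrac{272}9Q^2.\tag{13}$$

### B.3 Conclusion

Let $x$ be orthogonal to $\nabla f(v)$. This means that $\sum_j\omega_ju_j=0$, or equivalently $\omega_0L=\sum_jd_ju_j$.

*Proof of (a).* By (11) and (12), $|L|\le\frac{25}{36}Q/\rho$. The three subtracted terms in (13) therefore total at most

$$(0.965+0.149+0.013)\,Q^2/\rho^2\le1.13\,Q^2/\rho^2 .$$

The Cauchy–Schwarz inequality gives $Q^2\le N\sum_jp_j^2$. Thus

$$G(x)\ge\Big(1.17-1.13\sum_jp_j^2/\rho^2\Big)N\ge0.\tag{14}$$

*Proof of (b).* Since $\omega_1$ is minimal, orthogonality gives $\sum_{j\ge2}|u_j|\le u_1$. Since $d_1$ is maximal, it follows that $0\le\omega_0L\le d_1u_1$ and $\sum_jd_j|u_j|\le2d_1u_1$. By (11) and (12),

$$|L|\le\tfrac{25}{36}\,q_1u_1/\rho,\qquad Q\le2.18\,q_1u_1 .$$

The subtracted terms in (13) now total at most

$$(0.965+0.324+0.058)(q_1u_1/\rho)^2\le1.35\,(q_1u_1/\rho)^2 .$$

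Put $\lambda=p_1/\rho$ and $\zeta=a_1^4\lambda^2$. Then $(q_1u_1/\rho)^2=\zeta q_1x_1^2$ and $N\ge q_1x_1^2>0$.

If $\zeta\le1/3$, then

$$G(x)\ge(1.17-1.35\zeta)\,q_1x_1^2\ge0.72\,q_1x_1^2>d_1x_1^2\ge x_1^2\max_{j\ge2}d_j .$$

If $\zeta>1/3$, we use (14) with $\sum_jp_j^2/\rho^2\le1-2\lambda(1-\lambda)$. This gives

$$G(x)>2.26\,\lambda(1-\lambda)\,q_1x_1^2=2.26\,\zeta\rho(1-\lambda)\,x_1^2\ge\tfrac23\rho(1-\lambda)\,x_1^2 .$$

For $j\ge2$, (11) gives $d_j\le\frac23p_j\le\frac23\rho(1-\lambda)$, which completes the proof. □
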